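# The cost of splitting the data in linear uplift regression

Claude

*Autonomous unpublished manuscript*

**Abstract**
Uplift models predict how an action changes an individual's response. The standard linear method, the double model, splits the training cases into a treatment and a control group and fits a regression in each. The split has a cost, which is known for normal predictors and can be infinite for others. This paper asks how large the cost can be when the assignment is chosen well. We draw the assignment with probability proportional to the product of the two groups' Gram determinants. For every predictor matrix whose leverages $h_i$ are at most $1/6$, with equal groups and error variance $\sigma^2$, the mean squared error of the predicted uplift is then at most
$$\frac{4\sigma^2}{n}\sum_{i=1}^n\frac{h_i(1-h_i)}{1-2h_i}.$$
The bound is asymptotically sharp for every distribution of leverages in this range: on matrices built from normal blocks, no assignment rule and no estimator has a smaller worst case error. For given leverages, normal predictors are therefore the hardest to split. The result is a sharp version, for the average variance criterion, of Weaver's form of the Kadison–Singer theorem. At leverage $1/6$ it lowers the guaranteed inflation of the error from a factor of 9 to the optimal 1.25.

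**Keywords** Uplift modeling · Linear regression · Randomization · Volume sampling · Kadison–Singer problem

## 1 Introduction

Before a discount is offered to all customers, it is usually tested on a sample. Some customers receive it, the others serve as controls, and an uplift model is trained to predict the difference it makes. In the simplest model one regression is fitted to each group and the predictions are subtracted. Both groups must then be informative about every coefficient.

Consider 600 customers described by 100 variables. If the variables are jointly normal, a random split into halves gives an error about 25% larger than two halves with identical Gram matrices would. Suppose instead that the variables indicate which of 100 stores a customer uses, with six customers per store. If a coin is tossed for each customer, then with probability about 0.96 some store is missing from one group, and the model cannot be fitted. Here the remedy is to stratify by store. A general predictor matrix has no strata, and it is not clear that any good split exists.

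Rudaś and Jaroszewicz (2018) noticed this contrast. They computed the variance of the double model for normal predictors, showed that it may be undefined for binary ones, and responded with estimators based on the pooled Gram matrix. Their analysis suggests a different question. *Are some predictors really harder to split than normal ones, or is complete randomization to blame?*

We show that, when no leverage exceeds $1/6$, the randomization is to blame. First, we prove that for normal predictors the cost of splitting cannot be avoided by any assignment rule or estimator. Second, we give a randomization under which every predictor matrix pays at most the normal cost corresponding to its leverages. This is the main result, and it holds in finite samples. Third, we bound the whole covariance matrix, with the optimal first order constant.

### 1.1 Literature overview

We begin with uplift modeling and treatment assignment, and then turn to the two mathematical topics closest to our result.

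Later work on linear uplift regression studied shrinkage and regularization (Rudaś and Jaroszewicz 2019, 2023), which change the estimator and keep the assignment. Assignments which use the predictors have a long history (Atkinson 1982; Morgan and Rubin 2012; Kallus 2018; Harshaw et al. 2024), mostly aimed at the average effect. Azriel et al. (2021) optimize allocation probabilities for personalized treatment rules. None of these works determines the worst case cost of the split.

Choosing *one* informative subset is well understood. Volume sampling picks $k$ rows of an $n\times p$ matrix with probability proportional to their Gram determinant. The expected inverse Gram matrix is then at most $(n-p+1)/(k-p+1)$ times that of the full matrix (Avron and Boutsidis 2013; Dereziński and Warmuth 2017). Nikolov et al. (2022) and Lau et al. (2024) give related results for optimal design. These bounds say nothing about the rows left over, which in our problem form the control group.

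Making a subset and its complement informative together is Weaver's (2004) form of the Kadison–Singer problem, solved by Marcus et al. (2015). The best published bound we know is due to Bownik et al. (2019). Polynomial time algorithms have appeared recently (Ezeunala and Jiang 2026; Jadbabaie et al. 2026; Kathuria 2026). These results control extreme eigenvalues, whereas prediction error depends on the whole spectrum. Section 4 gives a comparison.

Several of our tools come from this literature. The product of two determinants appears in Marcus et al. (2015) and Kyng et al. (2020). Our Lemma 2 adapts the barrier argument of Marcus et al. (2015) and Bownik et al. (2019). The bound on sampling time uses the capacity method of Gurvits (2008) and Anari and Oveis Gharan (2017). The new step is the passage to the exact constant, in Lemmas 3 and 4.

### 1.2 Notation and assumptions

We follow the notation of Rudaś and Jaroszewicz (2018). A prime denotes transposition, and superscripts $T$ and $C$ refer to treatment and control. The letters $T,C$ also denote the two sets of cases. We write $M\preceq N$ when $N-M$ is positive semidefinite.

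The matrix $X\in\mathbb R^{n\times p}$ has rank $p$ and rows $x_i$. It is fixed unless stated otherwise, and known before the assignment. The responses are
$$y^T=X^T\beta^T+\varepsilon^T,\qquad y^C=X^C\beta^C+\varepsilon^C,$$
with independent, centered errors of variances $(\sigma^T)^2$ and $(\sigma^C)^2$. The target is $\beta^U=\beta^T-\beta^C$. The *risk* of an estimator is the mean squared error of the predicted uplift,
$$R(\hat\beta^U)=\frac1n\,\mathrm E\,\|X(\hat\beta^U-\beta^U)\|^2 .$$

Define
$$v_i=(X'X)^{-1/2}x_i',\qquad V_A=\sum_{i\in A}v_iv_i',\qquad h_i=\|v_i\|^2,\qquad h=\max_i h_i .$$
Then $V_T+V_C=I$. The numbers $h_i$ are the usual *leverages*, and they sum to $p$. The trace of the inverse of a singular matrix is understood to be infinite. Our results are expressed through the function
$$\psi(t)=\frac{t(1-t)}{1-2t},\qquad 0\le t<\tfrac12 .$$

#### 1.2.1 Randomization

The group sizes $n^T,n^C\ge p$ are given and sum to $n$. A *randomization* is a distribution on splits with those sizes. It may depend on $X$, and the split is drawn independently of the errors. *Complete randomization* is the uniform distribution.

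For lower bounds we allow more. An *assignment rule* may process the cases one by one, in any order, using the responses already observed. For normal errors, let $R^*(X)$ be the infimum of $\sup_{\beta^T,\beta^C}R$ over all assignment rules with the given group sizes and all estimators.

## 2 Theoretical analysis of the cost of splitting

In this section we compute the cost for normal predictors and show that it cannot be reduced.

### 2.1 The double model under complete randomization

The *double model estimator* is
$$\hat\beta^U_d=(X^{T\prime}X^T)^{-1}X^{T\prime}y^T-(X^{C\prime}X^C)^{-1}X^{C\prime}y^C .$$
Under any randomization which keeps both matrices invertible it is unbiased, and
$$R(\hat\beta^U_d)=\frac1n\,\mathrm E\left[(\sigma^T)^2\,\mathrm{Tr}\,V_T^{-1}+(\sigma^C)^2\,\mathrm{Tr}\,V_C^{-1}\right].\tag{1}$$
Suppose both variances equal $\sigma^2$ and put $D=V_T-V_C$. Since
$$V_T^{-1}+V_C^{-1}=4(I-D^2)^{-1},\tag{2}$$
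the risk is at least $4\sigma^2p/n$, with equality only when the two Gram matrices coincide. We call the ratio of the risk to $4\sigma^2p/n$ the *cost of splitting*.

For independent $\mathcal N(0,\Sigma)$ rows, complete randomization and $n^T>p+1$, the mean of the inverse Wishart distribution gives
$$\mathrm E\,\mathrm{Tr}\,V_T^{-1}=p\,\frac{n-p-1}{n^T-p-1}.\tag{3}$$
With equal groups and $p/n\to t$, the cost tends to $(1-t)/(1-2t)=\psi(t)/t$. Other predictors can behave much worse, even when all leverages are equal.

**Example 1** Let $X$ encode one categorical variable with $p$ levels and six cases per level, so that every $h_i=1/6$. Under independent fair coin tosses, both groups contain every level with probability $(31/32)^p$. The groups have equal sizes with probability at least $1/(n+1)$. Under complete randomization into halves, the double model therefore exists with probability at most $(6p+1)(31/32)^p$, which tends to zero.

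### 2.2 A lower bound for all assignment rules and estimators

One might hope to lower the cost for normal predictors by searching the exponentially many splits. The next theorem rules this out. All proofs are given in the Appendix.

**Theorem 1** *Assume that the errors are normal.*

1. *Let $X$ have independent $\mathcal N(0,\Sigma)$ rows with $\Sigma$ nonsingular. Let $p/n\to t>0$, $n^T/n\to q^T>t$ and $n^C/n\to q^C>t$. Then $\max_i|h_i-t|\to0$ in probability, and*
$$R^*(X)\ge t(1-t)\left(\frac{(\sigma^T)^2}{q^T-t}+\frac{(\sigma^C)^2}{q^C-t}\right)-o_P(1).$$
2. *Let $\sigma^T=\sigma^C=\sigma$. Fix $t_1,\dots,t_k\in(0,\frac12)$ and positive $\pi_1,\dots,\pi_k$ summing to one. There is a sequence of matrices in which a fraction $\pi_j+o(1)$ of the cases has leverage $t_j+o(1)$, and for which, whatever the group sizes,*
$$R^*(X)\ge\frac{4\sigma^2}{n}\sum_{i=1}^n\psi(h_i)-o(1).$$

The corrected estimator $\hat\beta_c^U$ of Rudaś and Jaroszewicz (2018) often had a smaller error than the double model in their simulations. The following identity explains why this agrees with Theorem 1.

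**Observation 1** *If $n^T=n^C$ and the double model exists, then*
$$X\hat\beta^U_c=X(X'X)^{-1/2}(I-D^2)(X'X)^{1/2}\hat\beta^U_d .$$

Indeed, put $H=(X'X)^{-1}X^{T\prime}X^T$, and let $\hat\beta^T,\hat\beta^C$ be the two least squares fits. Their definition reads
$$\hat\beta_c^U=2H(\hat\beta^T-\hat\beta^*)-2(I-H)(\hat\beta^C-\hat\beta^*),\qquad \hat\beta^*=H\hat\beta^T+(I-H)\hat\beta^C,$$
which simplifies to $4H(I-H)\hat\beta^U_d$. The corrected estimator thus shrinks the double model. This helps when the uplift is small, but introduces a bias proportional to $\beta^U$. In particular, the exact unbiasedness stated in their Theorem 4 does not hold.

## 3 The double volume randomization

We now show that the lower bound for normal predictors is an upper bound for all predictors with moderate leverages. A split is harmful when one of the two Gram matrices is nearly singular, so we weight each split by both determinants.

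**Definition 1** The distribution on splits with $|T|=n^T$ given by
$$P(T)\ \propto\ \det(X^{T\prime}X^T)\,\det(X^{C\prime}X^C)$$
is called the *double volume randomization*.

It has no tuning parameters and is unaffected by linear changes of variables. When $n^T=n^C$, symmetry shows that every case is treated with probability exactly $1/2$.

A *volume sample* is a random set $A$ of $p$ cases with $P(A)=\det V_A$. It can be drawn in polynomial time (Hough et al. 2006).

**Theorem 2** *If $h<1/2$, the double volume randomization is well defined and is generated by the following procedure.*

1. *Draw pairs of independent volume samples $A,B$ until $A\cap B=\emptyset$.*
2. *Assign $A$ to treatment and $B$ to control, and fill the remaining places by complete randomization.*

*The expected number of pairs drawn is at most $16^{\sum_ih_i^2}$.*

For example, with $p=100$, $n=10{,}000$ and equal leverages, at most 16 pairs are needed on average. The threshold $1/2$ cannot be raised: a matrix with $n=2p-1$ and equal leverages has no usable split.

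The group sizes and error variances enter our bounds only through
$$w=(n-2p+1)\left(\frac{(\sigma^T)^2}{n^T-p+1}+\frac{(\sigma^C)^2}{n^C-p+1}\right).$$
For equal groups and equal variances, $w\le4\sigma^2$. We can now state the main result.

**Theorem 3** *Let $X$ be any predictor matrix with $h\le1/6$. Under the double volume randomization, the double model estimator always exists, is unbiased, and satisfies*
$$R(\hat\beta^U_d)\le\frac wn\sum_{i=1}^n\frac{h_i(1-h_i)}{1-2h_i}.$$

In the setting of Theorem 1, part 1, the right hand side converges to the lower bound, for all group proportions and variances. In the setting of part 2, with equal groups, it matches the lower bound for every leverage profile. The two theorems therefore determine the worst case exactly for leverages below $1/6$.

There is also a finite sample comparison. Suppose all leverages are equal, $n\ge6p$ and $n^T,n^C>p+1$. Theorem 3 gives
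$$R(\hat\beta^U_d)\le\frac{p(n-p)}{n}\left(\frac{(\sigma^T)^2}{n^T-p}+\frac{(\sigma^C)^2}{n^C-p}\right),$$
which is strictly below the risk for normal predictors given by (1) and (3). This reverses the situation under independent sampling, where normal predictors are nearly the *most* favorable (Mourtada 2022).

Since some split is at least as good as the average, we also obtain a purely geometric statement.

**Corollary 1** *Let $n$ be even, $\sum_{i=1}^nv_iv_i'=I$ and $\|v_i\|^2\le1/6$ for all $i$. The vectors can be split into two sets $T,C$ of equal size with*
$$\mathrm{Tr}\,V_T^{-1}+\mathrm{Tr}\,V_C^{-1}\le4\sum_{i=1}^n\psi(\|v_i\|^2).$$
*The statement becomes false if $\psi$ is replaced by a continuous function which is smaller at some point of $(0,1/6]$.*

Theorem 3 concerns the average over the cases in the study. The next result bounds the variance of the predicted uplift for every individual, including new ones.

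**Theorem 4** *If $h<1/4$, then under the double volume randomization*
$$\mathrm{Var}\,\hat\beta^U_d\preceq\Lambda\,w\,(X'X)^{-1},$$
*where $\Lambda$ depends only on $X$ and satisfies*

1. $\Lambda\le(1-2h)/(1-4h)$,
2. $\Lambda\le1+h+O(h^{3/2})$ *as $h\to0$, with an absolute implied constant.*

By Theorem 1, the coefficient of $h$ in part 2 cannot be reduced.

Let us outline the proof of Theorem 3. Both expected inverse Gram matrices are bounded by multiples of a single matrix $G$. This matrix satisfies an equation $G=I+\sum_iv_iv_i'M_i$, where $M_i$ measures how much one group loses because the other uses case $i$. Negative dependence bounds each $M_i$ by a multiple of $G$. If those bounds were equalities, a scalar convexity argument would produce $\psi$. In general $M_i$ need not commute with $G$. We show that the resulting error is always covered by the slack in the bound on $M_i$.

## 4 Comparison with known bounds

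For $h<1/4$, Bownik et al. (2019, proof of Corollary 1.3) obtain a split with
$$\|V_T\|,\ \|V_C\|\le\tfrac12+\sqrt{2h(1-2h)}.$$
Hence $\|D\|^2\le8h(1-2h)$, and by (2) the cost of this split is at most $(1-4h)^{-2}=1+8h+O(h^2)$. Theorem 3 gives $(1-h)/(1-2h)=1+h+O(h^2)$. It also prescribes the group sizes and improves further when most leverages are below $h$. Table 1 evaluates the formulas.

**Table 1** Guaranteed cost of splitting for equal error variances

| Largest leverage $h$ | 0.01 | 0.05 | 0.10 | 1/6 |
|---|---|---|---|---|
| Complete randomization, worst $X$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| From Bownik et al. (2019) | 1.085 | 1.563 | 2.778 | 9 |
| Theorem 4, part 1 (every direction) | 1.021 | 1.125 | 1.333 | 2 |
| Theorem 3 | **1.010** | **1.056** | **1.125** | **1.25** |
| Lower bound, Theorem 1 | 1.010 | 1.056 | 1.125 | 1.25 |

## 5 Conclusions, limitations and future research

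We have determined the worst case cost of splitting the data in linear uplift regression for leverages up to $1/6$. It is the cost paid by normal predictors. The ordinary double model attains it under a suitable randomization, and no other estimator or assignment rule has a better guarantee.

The constant $1/6$ comes from the proof and is not claimed to be optimal. Between $1/6$ and $1/4$ we have only the weaker bound of Theorem 4, and between $1/4$ and $1/2$ only existence. Our bound on the sampling time is polynomial when $\sum_ih_i^2=O(\log n)$, but exponential when $p$ is proportional to $n$. The analysis assumes linear responses with constant variance within each group, and we report no experiments. Faster sampling and the case of several treatments are natural next problems.

## Appendix: Proofs

*Proof (of Theorem 1)* Give $(X'X)^{1/2}\beta^T$ and $(X'X)^{1/2}\beta^C$ independent $\mathcal N(0,rI)$ priors. An assignment rule contributes factors to the likelihood which do not involve the parameters. The two vectors are therefore independent a posteriori, with covariances $(V_T/(\sigma^T)^2+I/r)^{-1}$ and $(V_C/(\sigma^C)^2+I/r)^{-1}$. The Bayes risk is $1/n$ times the expected sum of their traces. Bounding this by the minimum over the finitely many splits and letting $r\to\infty$ gives
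$$R^*(X)\ge\frac1n\min_{|T|=n^T}\left[(\sigma^T)^2\,\mathrm{Tr}\,V_T^{-1}+(\sigma^C)^2\,\mathrm{Tr}\,V_C^{-1}\right].\tag{4}$$

Let $X$ be normal with $p/n\to t\in(0,\frac12)$. The leverages and traces are invariant under linear changes of variables, so take $\Sigma=I$. Each $h_i$ is distributed as $\chi^2_p/(\chi^2_p+\chi^2_{n-p})$, with independent chi-square variables. Exponential tail bounds and a union bound give $\max_i|h_i-t|\to0$.

Fix a set $T$ of any size $m$. Put
$$\rho=n^{3/4},\qquad Q_T=(X^{T\prime}X^T+\rho I)^{-1},\qquad d_m=\mathrm E\,\mathrm{Tr}\,Q_T .$$
The gradient of $\mathrm{Tr}\,Q_T$ with respect to $X^T$ is $-2X^TQ_T^2$, whose Frobenius norm is at most $\sqrt p\,\rho^{-3/2}$. By Gaussian concentration, $\mathrm{Tr}\,Q_T\ge d_m-\sqrt2\,n^{-1/8}$ except with probability $e^{-n}$.

Given $X^T$, the variable $\mathrm{Tr}(X^{C\prime}X^CQ_T)$ is a weighted sum of at most $n^2$ independent $\chi^2_1$ variables. The weights lie in $[0,1/\rho]$ and the mean is $(n-m)\mathrm{Tr}\,Q_T$. Such a sum, with weight vector $\omega$, falls more than $2\|\omega\|\sqrt x$ below its mean with probability at most $e^{-x}$ (Laurent and Massart 2000, Lemma 1). For $x=n$ this deviation is at most $2n^{3/4}$.

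Now $\mathrm{Tr}\,V_T^{-1}\ge p+\mathrm{Tr}(X^{C\prime}X^CQ_T)$. With probability at least $1-2^{n+1}e^{-n}$ we therefore have, for all sets $T$ at once,
$$\mathrm{Tr}\,V_T^{-1}\ge p+(n-|T|)\,d_{|T|}-4n^{7/8}.\tag{5}$$

To bound $d_m$, take $m+1$ rows indexed by $T$. The Sherman–Morrison formula gives
$$p=\rho\,\mathrm{Tr}\,Q_T+\sum_{i\in T}\frac{\zeta_i}{1+\zeta_i},\qquad\zeta_i=x_iQ_{T\setminus\{i\}}x_i' .$$
Since $\mathrm E\,\zeta_i=d_m$ and $d_{m+1}\le d_m$, Jensen's inequality yields
$$p\le\rho d_m+(m+1)\frac{d_m}{1+d_m}.$$
If $m/n\to q$, every finite limit point $d$ of $d_m$ satisfies $t\le qd/(1+d)$. This forces $q>t$ and $d\ge t/(q-t)$. On the events (5), any sequence of sets with $|T|/n\to q$ thus satisfies
$$\liminf\frac1n\mathrm{Tr}\,V_T^{-1}\ge\begin{cases}t(1-t)/(q-t)&\text{if }q>t,\\ \infty&\text{if }q\le t.\end{cases}$$
Applying this to both groups in (4) proves part 1.

For part 2, note that $\frac1{q-t}+\frac1{1-q-t}\ge\frac4{1-2t}$ for $t<q<1-t$. Passing to subsequences along which $|T|/n$ converges, we see that on the events (5)
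$$\min_T\left[\mathrm{Tr}\,V_T^{-1}+\mathrm{Tr}\,V_C^{-1}\right]\ge4n\psi(t)-o(n),$$
where the minimum is over splits of all sizes. Take a block diagonal $X$ whose $j$th block has $\pi_jn+O(1)$ rows and is a realization with this property and with leverages uniformly $t_j+o(1)$. Leverages are computed within blocks and traces add over blocks, so (4) completes the proof. □

The remaining proofs use the following polynomials. Let $V(a)=\sum_ia_iv_iv_i'$ and
$$\Phi(a,b)=\det V(a)\det V(b),\qquad\Psi(a,b)=\mathrm{adj}\,V(a)\,\det V(b),$$
where adj denotes the adjugate. The Cauchy–Binet formula gives
$$\det V(a)=\sum_{|A|=p}\det V_A\prod_{i\in A}a_i,\qquad\mathrm{adj}\,V(a)=\sum_{|A|=p-1}\mathrm{adj}\,V_A\prod_{i\in A}a_i.\tag{6}$$
Thus $\Phi$ and $\Psi$ are multiaffine, that is, of degree at most one in each variable. Their coefficients are nonnegative numbers and positive semidefinite matrices, respectively.

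Define $L_if=(1+\partial_{a_i}+\partial_{b_i})f\,|_{a_i=b_i=0}$ and $L=L_1\cdots L_n$. On multiaffine polynomials, $L_i$ deletes the terms containing $a_ib_i$ and sets $a_i=b_i=1$ in the others. Put
$$Z=L\Phi=\sum_{\substack{|A|=|B|=p\\A\cap B=\emptyset}}\det V_A\det V_B .$$

A real polynomial is *stable* if it is identically zero or has no root with all coordinates in the open upper half-plane. We use three standard facts (see Wagner 2011).

* Determinants $\det\sum_jz_jW_j$ with all $W_j\succeq0$ are stable. Stability is preserved by products and by fixing a variable at a real value.
* The operator $1+\partial_{a_i}+\partial_{b_i}$ preserves stability. Indeed, for stable $f\neq0$, the function $(\partial_{a_i}f+\partial_{b_i}f)/f$ is holomorphic with nonpositive imaginary part on the product of half-planes. If it took the value $-1$ it would be constant by the open mapping theorem, which is impossible by comparing degrees.
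* A multiaffine stable polynomial satisfies, at every real point and for any two variables $\alpha,\xi$,
$$\partial_\alpha f\;\partial_\xi f\ge f\;\partial_\alpha\partial_\xi f\tag{7}$$
(Brändén 2007, Theorem 5.6).

For every $z\in\mathbb R^p$, the polynomial
$$\Phi+\xi\,z'\Psi z=\det(V(a)+\xi zz')\det V(b)$$
is multiaffine and stable. It remains so after applying any of the $L_i$ or fixing variables at real values.

*Proof (of Theorem 2)* Let $\kappa(t)=(1-t)^{2-2t}/(1-2t)^{1-2t}$. We claim that, for positive values of the remaining variables,
$$L_1\cdots L_k\Phi\ge\prod_{i\le k}\kappa(h_i)\prod_{i>k}(a_ib_i)^{h_i}.$$
A volume sample contains $i$ with probability $h_i$, as one sees by differentiating (6) at $a=(1,\dots,1)$. The case $k=0$ is therefore Jensen's inequality.

For the induction step, fix the variables with indices above $k$ and put $t=h_k$. We are given a polynomial
$$f=c_0+c_1a+c_2b+c_3ab\ge c(ab)^t\qquad(a,b>0),$$
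with $c>0$, all $c_j\ge0$, and $c_0c_3\le c_1c_2$ by (7). We need $c_0+c_1+c_2\ge c\kappa(t)$.

This is clear for $t=0$. For $0<t<\frac12$, letting $a=b\to0$ shows that $c_0>0$. Hence $f\le(c_0+c_1a)(c_0+c_2b)/c_0$, and $c_1,c_2>0$ because $f$ is unbounded in each variable. Choosing $c_1a=c_2b=c_0t/(1-t)$ gives
$$c_0^{1-2t}(c_1c_2)^t\ge c\,t^{2t}(1-t)^{2-2t}.$$
The weighted inequality of arithmetic and geometric means now yields
$$c_0+c_1+c_2\ge\Big(\frac{c_0}{1-2t}\Big)^{1-2t}\Big(\frac{c_1}t\Big)^t\Big(\frac{c_2}t\Big)^t\ge c\kappa(t),$$
which proves the claim.

The series $-\log\kappa(t)=\sum_{j\ge2}\frac{2^j-2}{j(j-1)}t^j$ has positive coefficients and equals $\log2$ at $t=\frac12$. It is therefore at most $4t^2\log2$, and
$$Z\ge16^{-\sum_ih_i^2}>0 .$$
Step 1 of the procedure accepts a pair with probability $Z$. The procedure returns $T$ with probability proportional to $\sum_{A\subseteq T,B\subseteq C}\det V_A\det V_B=\det V_T\det V_C$, as required. □

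From now on assume $h<1/2$ and define
$$G=\frac{L\Psi}{Z}=\frac1Z\sum_{\substack{|A|=p-1,\ |B|=p\\A\cap B=\emptyset}}\mathrm{adj}\,V_A\,\det V_B .\tag{8}$$
Theorems 3 and 4 rest on four lemmas about this matrix.

**Lemma 1** *Under the double volume randomization,*
$$\mathrm E\left[(\sigma^T)^2V_T^{-1}+(\sigma^C)^2V_C^{-1}\right]\preceq wG .$$
*Moreover $G\succeq I$.*

*Proof* Use (6) and count the splits which contain a given disjoint pair $A,B$:
$$\sum_{|T|=n^T}\det V_T\det V_C=\binom{n-2p}{n^T-p}Z,\qquad\sum_{|T|=n^T}\mathrm{adj}\,V_T\det V_C=\binom{n-2p+1}{n^T-p+1}ZG .$$
The terms of the second sum with singular $V_T$ are positive semidefinite. Dropping them and dividing gives $\mathrm E\,V_T^{-1}\preceq\frac{n-2p+1}{n^T-p+1}G$. Exchanging the groups gives the corresponding bound for $V_C$.

Now give splits of all sizes probability proportional to $\det V_T\det V_C$. The binomial coefficients become $2^{n-2p}$ and $2^{n-2p+1}$, so $\mathrm E\,V_T^{-1}\preceq2G$. By symmetry $\mathrm E\,V_T=I/2$. Since $V_T^{-1}\succeq4I-4V_T$, we get $G\succeq I$. □

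**Lemma 2** *If $h<1/4$, then $G\preceq\frac{1-2h}{1-4h}I$.*

*Proof* Let $\tau=(1-4h)/(1-2h)$. Let $\mathcal L_k$ apply $L_1,\dots,L_k$ and set $a_i=b_i=\tau$ for $i>k$. Since $Z>0$, we have $\mathcal L_k\Phi>0$. Put $G_k=\mathcal L_k\Psi/\mathcal L_k\Phi$, so that $G_0=I/\tau$ and $G_n=G$. It suffices to show that $G_{k-1}\preceq I/\tau$ implies $G_k\preceq G_{k-1}$.

Fix $z$. Perform the operations of $\mathcal L_{k-1}$ on all indices except $k$, divide by $\mathcal L_{k-1}\Phi$, and write $a_k=\tau+a$, $b_k=\tau+b$. By its symmetry, $\Phi$ becomes
$$f=1+\gamma(a+b)+uab,\qquad u\ge0,\quad0\le\gamma=v_k'G_{k-1}v_k\le h/\tau .$$
The polynomial $z'\Psi z$ becomes $(z'G_{k-1}z)f-e$, for some $e=e_1a+e_2b+e_3ab$. Inequality (7) for the variables $a,\xi$, at $a=\xi=0$, reads
$$(1+\gamma b)(e_1+e_3b)-e_2b(\gamma+ub)\ge0\qquad\text{for all real }b .$$
The same holds with $e_1$ and $e_2$ exchanged. Taking $b=0$ gives $e_1,e_2\ge0$. Adding the two inequalities gives
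$$(e_1+e_2)(1-ub^2)+2e_3b(1+\gamma b)\ge0 .$$
At $b=-\tau/(2h)$ we have $1+\gamma b\ge\frac12$, so $\tau e_3\le2h(e_1+e_2)$.

The operator $L_k$ maps $a$ and $b$ to $1-\tau$, and $ab$ to $-\tau(2-\tau)$. Therefore
$$L_ke\ge(e_1+e_2)\big(1-\tau-2h(2-\tau)\big)=0,$$
and $z'G_kz=z'G_{k-1}z-L_ke/L_kf\le z'G_{k-1}z$. □

**Lemma 3** *There are matrices $M_i$ such that, with $\gamma_i=v_i'Gv_i$ and $u_i=v_i'M_iv_i$,*
$$\sum_iv_iv_i'(G-I-M_i)=0\qquad\text{and}\qquad0\preceq M_i\preceq\frac{\gamma_i}{1+u_i}G .$$

*Proof* Apply all $L_j$ with $j\ne i$ and divide by $Z$. Then $\Phi$ and $\Psi$ become
$$1-2\eta_i+\eta_i(a_i+b_i)+u_ia_ib_i\qquad\text{and}\qquad K_i+a_iN_i+b_iM_i+a_ib_iW_i,\tag{9}$$
where $0\le\eta_i\le\frac12$, $u_i\ge0$, and the four matrices are positive semidefinite. Applying $L_i$ shows that $G=K_i+N_i+M_i$.

By the Sherman–Morrison formula, the vector $\mathrm{adj}\,V(a)\,v_i$ does not depend on $a_i$. Also $\partial_{a_i}\Phi=v_i'\Psi v_i$. Hence
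$$N_iv_i=W_iv_i=0,\qquad v_i'K_iv_i=\eta_i,\qquad v_i'M_iv_i=u_i,\qquad\gamma_i=\eta_i+u_i .$$

The identity $V(a)\,\mathrm{adj}\,V(a)=\det V(a)\,I$ gives $\sum_ia_iv_iv_i'\Psi=\Phi I$. Apply $L$ and divide by $Z$. By (9), the $i$th term becomes $L_i[a_iv_iv_i'(K_i+b_iM_i)]=v_iv_i'K_i$. Thus
$$\sum_iv_iv_i'K_i=I .\tag{10}$$
Since $v_i'K_i=v_i'(G-M_i)$ and $\sum_iv_iv_i'=I$, this is the first assertion.

For the second, apply (7) to the variables $b_i,\xi$ at $a_i=1$, $b_i=\xi=0$. As $z$ is arbitrary,
$$(\eta_i+u_i)(K_i+N_i)\succeq(1-\eta_i)(M_i+W_i).$$
Hence $\gamma_i(G-M_i)\succeq(1-\eta_i)M_i$. It remains to note that $\gamma_i+1-\eta_i=1+u_i$. □

**Lemma 4** *Let $I\preceq G\preceq2I$, let $t=\|v\|^2\le1/6$, and let $M$ satisfy $0\preceq M\preceq\frac\gamma{1+u}G$, where $\gamma=v'Gv$ and $u=v'Mv$. Put $\phi(\lambda)=\lambda^2+(\lambda-1)^2$. Then*
$$\gamma-\psi(t)\le v'(G-I-M)\,\phi(G)\,v .$$

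*Proof* We may assume $t>0$. Put
$$s=\gamma/t\in[1,2],\qquad\eta=\gamma-u,\qquad\delta=\frac{\gamma^2}{1+u}-u .$$
Then $\gamma\le s/6\le1/3$, and the upper bound on $M$ gives $\delta\ge0$.

Let $u_0>0$ solve $u_0(1+u_0)=\gamma^2$, and put $\eta_0=\gamma-u_0$. We have $u\le u_0\le\gamma^2\le1/9$, so
$$\delta=(u_0-u)\frac{1+u+u_0}{1+u}\le\frac{10}9(\eta-\eta_0).\tag{11}$$

*Step 1: a scalar inequality.* Solving for $u_0$ gives $\eta_0=\gamma+\frac12-\sqrt{\gamma^2+\frac14}\in(0,\frac12)$. The equation for $u_0$ can be rewritten as $\psi(\eta_0)=\gamma$. The function $\psi$ is convex, and its derivative at $x$ equals
$$\frac{(1-x)^2+x^2}{(1-2x)^2}=\phi\!\left(\frac{\psi(x)}x\right).$$
Therefore
$$\gamma-\psi(t)\le\phi(\gamma/\eta_0)(\eta_0-t)\le\phi(s)(\eta_0-t).\tag{12}$$
The second inequality holds because $\phi$ increases on $[1,\infty)$, both arguments lie there, and $s-\gamma/\eta_0$ has the sign of $\eta_0-t$.

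*Step 2: the part of $Mv$ not parallel to $Gv$.* Write $Mv=\frac u\gamma Gv+\mu$. The bounds on $M$ imply $MG^{-1}M\preceq\frac\gamma{1+u}M$. Hence
$$\mu'G^{-1}\mu=v'MG^{-1}Mv-\frac{u^2}\gamma\le\frac{u\delta}\gamma\le\gamma\delta .\tag{13}$$

*Step 3: replacing $\phi(G)$ by $\phi(s)$.* Let
$$Q=\phi(G)-\phi(s)I=2(G-sI)\big(G+(s-1)I\big),\qquad c=v'(G-sI)Qv\ge0 .$$
Since $v'(G-sI)v=0$, we have $v'Qv=2\|(G-sI)v\|^2$. All these matrices commute, and $sI\preceq G+(s-1)I\preceq3I$. It follows that
$$0\le v'Qv\le c/s,\qquad v'QGQv\le12c .\tag{14}$$
Using $v'GQv=c+s\,v'Qv$, we obtain
$$v'(G-I-M)Qv=\frac\eta\gamma c+\frac{\eta-t}t\,v'Qv-\mu'Qv .\tag{15}$$

The first two terms on the right sum to at least $\frac23c$. For $\eta\ge t$ this follows from $\eta/\gamma\ge1-\gamma\ge\frac23$. For $\eta<t$, by (14) their sum is at least
$$\frac{2\eta-t}\gamma c\ge\Big(2-2\gamma-\frac1s\Big)c\ge\Big(2-\frac s3-\frac1s\Big)c\ge\frac23c .$$
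By (13), (14) and the Cauchy–Schwarz inequality,
$$|\mu'Qv|\le\sqrt{12\gamma\delta c}\le\tfrac23c+\tfrac92\gamma\delta .$$
Combining these bounds with (11), $\gamma\le s/6$ and $\phi(s)\ge s$, we find that (15) is at least
$$-\tfrac92\gamma\delta\ge-\tfrac56s(\eta-\eta_0)\ge-\phi(s)(\eta-\eta_0).$$

Finally $v'(G-I-M)v=\eta-t$, so
$$v'(G-I-M)\phi(G)v\ge\phi(s)(\eta-t)-\phi(s)(\eta-\eta_0)=\phi(s)(\eta_0-t).$$
Together with (12) this proves the lemma. □

*Proof (of Theorem 3)* By Theorem 2 the randomization is well defined. It gives probability zero to singular splits, so the estimator exists and is unbiased. For $h\le1/6$, Lemmas 1 and 2 give $I\preceq G\preceq2I$. By Lemma 3 we may apply Lemma 4 to each pair $v_i,M_i$. Summing over $i$,
$$\mathrm{Tr}\,G-\sum_i\psi(h_i)\le\mathrm{Tr}\Big[\sum_iv_iv_i'(G-I-M_i)\,\phi(G)\Big]=0 .$$
By (1) and Lemma 1, the risk is at most $\frac wn\mathrm{Tr}\,G$. □

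*Proof (of Corollary 1)* Apply Theorem 3 to the matrix with rows $v_i'$, with equal groups and unit variances, and use (1) and $w\le4$. If a continuous function is below $\psi$ somewhere in $(0,\frac16]$, it is below $\psi$ at some $t<\frac16$. The normal matrices with $p/n\to t$ in the proof of Theorem 1 then give a counterexample. □

*Proof (of Theorem 4)* Let $\Lambda$ be the largest eigenvalue of $G$. We have
$$\mathrm{Var}\,\hat\beta_d^U=(X'X)^{-1/2}\,\mathrm E\left[(\sigma^T)^2V_T^{-1}+(\sigma^C)^2V_C^{-1}\right](X'X)^{-1/2},$$
so Lemma 1 gives the covariance bound and Lemma 2 gives part 1.

For part 2 we return to (9). Inequality (7) at the origin, for the pairs $a_i,\xi$ and $b_i,\xi$, shows that
$$F_i=\eta_iK_i-(1-2\eta_i)N_i\succeq0,\qquad J_i=\eta_iK_i-(1-2\eta_i)M_i\succeq0 .$$
Their sum is $2\eta_iG-N_i-M_i$. The matrices $N_i$ and $M_i$ collect the terms of (8) with $i\in A$ and $i\in B$, respectively. Hence $\sum_iN_i=(p-1)G$ and $\sum_iM_i=pG$. The trace of (10) gives $\sum_i\eta_i=p$. Consequently
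$$\sum_i(F_i+J_i)=G .$$

Let $z$ be a unit eigenvector of $G$ for $\Lambda$, and put $k_i=K_iv_i$. By (10),
$$\sum_i(z'v_i)(z'k_i)=1,\tag{16}$$
and so $\sum_i(z'k_i)^2\ge1$. We have $F_iv_i=\eta_ik_i$ and $v_i'F_iv_i=\eta_i^2$. The Cauchy–Schwarz inequality then gives $z'F_iz\ge(z'k_i)^2$, which also holds when $\eta_i=0$ because then $k_i=0$. It follows that $\sum_iz'J_iz\le\Lambda-1$.

Next,
$$J_iv_i=(1-\eta_i)k_i-(1-2\eta_i)Gv_i,\qquad v_i'J_iv_i\le\eta_i^2 .$$
Solve for $k_i$ and substitute in (16). With $\theta=\max_i\eta_i/(1-\eta_i)$ we get
$$1\ge(1-\theta)\Lambda-\theta\sum_i|z'v_i|\sqrt{z'J_iz}\ge(1-\theta)\Lambda-\theta\sqrt{\Lambda-1}.$$
By part 1, $\Lambda=1+O(h)$. Since $\eta_i\le\gamma_i\le\Lambda h$, we have $\theta\le h+O(h^2)$. Therefore
$$\Lambda-1\le\theta\big(\Lambda+\sqrt{\Lambda-1}\big)\le h+O(h^{3/2}).\qquad\square$$
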